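# The Limits of Unifying Online Learning and Competitive Analysis on Weighted Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Buchbinder, Chen, Naor and Shamir maintain a fractional base of an $n$-element matroid with $\alpha$-unfair competitive ratio $1+O(\ln n/\alpha)$. This one bound yields both a competitive ratio and a regret bound against drifting bases. We show that it cannot be extended to algorithms that play actual bases when elements have different movement costs. For randomized algorithms competing with the best sequence of bases, the worst-case ratio is $1+\Theta(n/\alpha)$ when $\alpha\ge n$. When $\alpha\le n/3$, it is $\sqrt{n/\alpha}$ up to a factor $O(\sqrt{\ln(n/\alpha)})$. These lower bounds use exponentially spread weights, and our algorithms take exponential time. The barrier persists for polynomially bounded weights, where the ordinary competitive ratio is polylogarithmic: the unfair ratio stays bounded away from $1$ until $\alpha$ reaches $n/\mathrm{polylog}(n)$. All our lower bounds are unconditional and hold for spanning trees of series-parallel graphs with at most three distinct weights.

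**Keywords:** Unfair Competitive Ratio, Drifting Regret, Matroids, Lower Bounds, Proofs of Proximity

## 1. Introduction

Online learning asks for a cost close to that of a slowly moving comparator. Competitive analysis allows a larger multiple of the cost of an arbitrary comparator. The *$\alpha$-unfair competitive ratio* connects these goals by charging the comparator $\alpha$ times more for movement (Blum and Burch (1997)). Its value at $\alpha=1$ is the competitive ratio, and the rate at which it approaches $1$ governs the regret.

Buchbinder et al. (2012) carry this connection from experts to matroids. Their Theorem 3 gives the ratio $1+O(\ln n/\alpha)$ on every matroid with $n$ elements. Their algorithm maintains a fractional base, from which actual bases are to be sampled, and all elements cost the same to move. In a communication network, however, one must install an actual spanning tree, and some links are more expensive to install than others.

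The competitive end of the theory is known to survive these two changes. Gupta et al. (2014) maintain actual bases with a polylogarithmic competitive ratio whenever the weights are polynomially bounded. We ask whether the interpolation to online learning survives as well.

**Our Contributions:** We show that it does not, and determine what replaces it. The worst-case ratios are as follows, with $\nu=n/\alpha$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Arbitrary weights, $\nu\le 3$ | $1+\Omega(\nu)$ | $1+\nu$ |
| Arbitrary weights, $\nu\ge 3$ | $\Omega(\sqrt{\nu/\ln\nu})$ | $O(\sqrt{\nu\ln\nu})$ |
| Weights polynomial in $n,\alpha$ | $1+\Omega(\min\{1,\nu/\mathrm{polylog}(n)\})$ | $1+\min\{\nu,\mathrm{polylog}(n)\}$ |

The polylogarithmic upper bound in the last row is that of Gupta et al. (2014). We prove the other bounds here.

Thus a ratio close to $1$ requires nearly linear unfairness instead of logarithmic unfairness. The drifting regret, counting the learner's movement, grows with $\sqrt n$ instead of $\sqrt{\ln n}$. We also verify that the logarithmic guarantee does extend to weighted *fractional* bases. The loss therefore occurs in passing to actual bases, and no rounding scheme avoids it. Our lower bounds need unequal weights and make no claim about the unit-weight case.

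The main construction stores a word of an error-correcting code on the heavy edges. Each bit of the word is worth learning, but changing one bit requires replacing a constant fraction of these edges. Edge costs are linear, so they cannot directly demand a codeword. We enforce this demand with a proof of proximity, stored on lighter edges that the comparator can afford to rewrite.

**Related Work:** Buchbinder et al. (2014) treat fractional covering problems with weighted movement by regularization. Gupta et al. (2014) obtain the competitive ratio $O(\ln n\ln(r\Delta))$ for actual bases, where $r$ is the rank and $\Delta$ is the ratio of the largest weight to the smallest. We use their passage from spanning sets to bases and their division of time into blocks, and we adapt their encoding of set cover by spanning trees.

The bases can also be viewed as the states of a metrical task system. The refined guarantee of Coester and Lee (2019) then gives the ratio $1+O(n^2/\alpha)$, which is the best earlier bound we know that tends to $1$ for arbitrary weights.

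Doron-Arad and Naor (2026) prove a tight $\widetilde\Omega(\sqrt m)$ lower bound for randomized online set cover with $m$ sets. At $\alpha=1$ our square-root lower bound is the analogue of theirs, and we do not regard that case as new. Our subject is the dependence on $\alpha$.

Our algorithms follow a perturbed leader (Kalai and Vempala (2005)). Bounded linear perturbations of a work function underlie the functional Steiner point of Sellke (2020). Coordinatewise stability arguments for nonconvex losses appear in Suggala and Netrapalli (2020).

## 2. Preliminaries: Weighted Matroids and Unfair Ratios

Let $\mathcal M$ be a matroid on a set $\mathcal E$ of $n$ elements, with known weights $a_e>0$. Put $\Delta=\max_e a_e/\min_e a_e$. We write $v(X)=\sum_{e\in X}v_e$ for a vector $v$, and define $d(X,Y)=\frac12a(X\triangle Y)$.

In round $t$, the algorithm sees a cost vector $c_t\ge0$ and chooses a base $B_t$. Its service and movement costs are
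$$S=\sum_{t=1}^T c_t(B_t),\qquad M=\sum_{t=2}^T d(B_{t-1},B_t).$$
Up to an additive $a(\mathcal E)/2$, the movement equals the total weight of elements leaving the base. The same holds for elements entering it.

Let $\mathrm{OPT}(\alpha)$ be the minimum of $S+\alpha M$ over sequences of bases, where $\alpha\ge1$. A randomized algorithm has *$\alpha$-unfair ratio* $\rho$ if every fixed cost sequence satisfies
$$\mathbb E[S+M]\le\rho\,\mathrm{OPT}(\alpha)+\mathrm{const}.$$
Here "const" denotes a quantity independent of the cost sequence. Allowing a fractional comparator, as Buchbinder et al. (2012) do, only decreases the optimum, so our lower bounds also hold for their benchmark. We write $\mathrm{OPT}_k$ for the least service cost of a sequence of bases with movement at most $k$.

**Observation 1** *Bounding the entries of $c_t$ by any fixed positive number does not change the attainable ratios.*

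**Proof** Give an algorithm for bounded costs $J$ copies of $c_t/J$, and play the cheapest of its $J$ answers. By the triangle inequality this costs no more than the simulated run. Splitting rounds does not increase the optimum. ∎

**Observation 2 (Gupta et al. (2014))** *A sequence of spanning sets $Y_t$ can be converted online into bases without increasing the service cost or the total weight of leaving elements.*

**Proof** Extend $B_{t-1}\cap Y_t$ to a base $B_t\subseteq Y_t$. Then $B_{t-1}\setminus B_t\subseteq Y_{t-1}\setminus Y_t$. ∎

## 3. Results

We begin with the lower bounds. They place no restriction on running time.

**Theorem 3** *There are absolute constants $c,C,n_0>0$ with the following property. For all $n\ge n_0$ and $\alpha\ge1$, each statement below holds for the spanning trees of some series-parallel multigraph with at most $n$ edges and at most three distinct weights. Write $\nu=n/\alpha$.*

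*(a) Every randomized algorithm has $\alpha$-unfair ratio at least $1+c\min\{1,\nu\}$.*

*(b) We have $\Delta\le(n\alpha)^C$, and every randomized algorithm has ratio at least $1+c\min\{1,\nu/\ln^C n\}$.*

*(c) If $\nu\ge3$, every randomized algorithm has ratio at least $c\sqrt{\nu/\ln\nu}$.*

To interpret part (b), take $\alpha=n/\ln^C n$. The resulting graph has polynomially bounded weights, so it admits an $O(\ln^2 n)$-competitive algorithm. Yet every algorithm pays a constant factor more than a comparator whose moves are almost $n$ times as expensive.

Our first algorithm matches part (a) for $\alpha\ge n/3$. Throughout, $b_e=\alpha a_e$.

---
**Algorithm 1** Perturbed work function

Draw independent $\xi_e$ uniformly from $[0,b_e]$. Set $W_0(B)=0$ for every base $B$.

**for** $t=1,2,\dots$ **do**

1. For every base $B$, set $W_t(B)=c_t(B)+\min_{B'}\{W_{t-1}(B')+b(B'\setminus B)\}$.
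2. Play a base $B_t$ minimizing $W_t(B)+\xi(B)$.

---

**Theorem 4** *On every weighted matroid, Algorithm 1 satisfies*
$$S\le\mathrm{OPT}(\alpha)+b(\mathcal E),\qquad \mathbb E M\le\frac n\alpha\big(\mathrm{OPT}(\alpha)+b(\mathcal E)\big)+\frac{a(\mathcal E)}2 .$$
*In particular, its $\alpha$-unfair ratio is at most $1+n/\alpha$.*

The proof uses neither the matroid axioms nor the linearity of the costs. So for $\alpha\ge n$, weighted spanning trees are as hard as any family of subsets of $\mathcal E$ with arbitrary nonnegative costs, up to a constant factor in the excess over $1$. In terms of regret we obtain the following.

**Corollary 5** *Given $L\ge k\ge a(\mathcal E)$, Algorithm 1 with $\alpha=\sqrt{nL/k}$ satisfies*
$$\mathbb E[S+M]-\mathrm{OPT}_k=O(\sqrt{nkL}+nk)$$
*whenever $\mathrm{OPT}_k\le L$. Conversely, for $n\ge n_0$ there are weighted graphs with at most $n$ edges, and parameters with $k/a(\mathcal E)$ and $L/k$ arbitrarily large, for which every algorithm has $\mathbb E[S+M]-\mathrm{OPT}_k=\Omega(\sqrt{nkL})$ on some input with $\mathrm{OPT}_k\le L$.*

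For smaller $\alpha$ it pays to keep spare elements. By Observation 1, assume $c_{t,e}\le b_e$. For each $e$, divide time into consecutive *blocks*, closing a block as soon as the total cost of $e$ in it reaches $b_e$. This total is at most $2b_e$. Let $s(e,t)$ be the last round before the block of $e$ containing $t$, with $s(e,t)=0$ in the first block.

Fix an integer $K\ge1$. A *plan* of length $t$ is a sequence $(X_j,\sigma_j)_{j=0}^t$, with $X_j\subseteq\mathcal E$, $|X_j|\le K$ and $\sigma_0=0$, such that for $j\ge1$,
$$\sigma_j-\sigma_{j-1}\ge c_j(X_j)+2b(X_{j-1}\setminus X_j),\tag{1}$$
$$X_j\cup\{e:\sigma_j-\sigma_{s(e,j)}\ge Kb_e\}\ \text{ is spanning}.\tag{2}$$
One may think of $\sigma_j$ as money spent. A plan pays for at most $K$ elements at a time, and gets $e$ for free once it has spent $Kb_e$ during the current block of $e$.

---
**Algorithm 2** Perturbed sparse plans

Parameter: $K$. Set $\lambda=\ln(1+n/K)$ and $\Phi_0=0$. Draw independent $\xi_e\in[0,b_e]$ with density proportional to $\exp(\lambda\xi_e/b_e)$.

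**for** $t=1,2,\dots$ **do**

1. Find a plan of length $t$ minimizing $\sigma_t+\xi(X_t)$. Let $\Phi_t$ be the minimum and $\widehat X_t$ the last set of this plan.
2. Set $P_t=\{e:\Phi_t-\Phi_{s(e,t)}\ge Kb_e/2\}$.
3. Convert $\widehat X_t\cup P_t$ into a base by Observation 2.

---

**Theorem 6** *On every weighted matroid, Algorithm 2 has $\alpha$-unfair ratio at most*
$$10\left(1+\frac{6n}K+\frac{2K}\alpha\ln\Big(1+\frac nK\Big)\right).$$
*If $\nu=n/\alpha\ge3$ and $K=\lceil n/\sqrt{\nu\ln\nu}\rceil$, this is $O(\sqrt{\nu\ln\nu})$.*

Finally, weights alone cause no loss. The next statement applies the regularization method of Buchbinder et al. (2014), and we include it for comparison.

**Proposition 7** *If fractional bases are allowed, with movement $\frac12\sum_e a_e|w_{t,e}-w_{t-1,e}|$ per round, every weighted matroid admits the $\alpha$-unfair ratio $1+2\ln(n+1)/\alpha$.*

## 4. Proofs and Constructions

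This section proves Theorem 3(a) and (b), Theorem 4 and Corollary 5. The square-root regime is treated in Appendix A and the fractional case in Appendix B.

**A covering game:** Fix a set $U$ of weighted items. In each *stage*, a player sees holding costs $h\in\mathbb R_{\ge0}^U$ and a nonempty list $\mathcal G$ of nonempty subsets of $U$. The player chooses a set $X$ meeting every member of $\mathcal G$, and pays $h(X)$ plus the distance $d$ from the previous choice.

A stage can require $X$ to contain a member of a given nonempty family $\mathcal F$ of nonempty sets. To do so, list all sets that meet every member of $\mathcal F$. If $X$ contains no member of $\mathcal F$, its complement is on the list.

**Lemma 8** *Consider covering games on $U$ with weights in $[\mu,1]$, and with $h(U)\le H$ and $|\mathcal G|\le g$ in every stage. Let $0<\epsilon\le1$. There is a weighted series-parallel graph with $3|U|$ edges, and a stage-by-stage translation into cost vectors, with these properties.*

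1. *Every online spanning tree algorithm yields an online player whose cost is no larger.*
2. *Every covering solution for $T$ stages with holding cost $S^*$ and movement $M^*$ yields trees with service cost $S^*$ and movement at most $2M^*+\epsilon T/\alpha$.*

*The graph has at most one more distinct weight than $U$, and $\Delta$ is polynomially bounded in $|U|,g,H,\alpha,1/\mu,1/\epsilon$.*

**Proof** Let $J=\lceil2(H+|U|)/\mu\rceil$ and $\omega=\epsilon/(\alpha|U|gJ)$. The vertices are the items and two hubs $o,o'$. Each item $v$ has an *item edge* $ov$ of weight $2a_v$, and two *light edges* $ov$ and $vo'$ of weight $\omega$.

A stage becomes $J$ sweeps through $\mathcal G$, with one round for each set. In the round for $G$, the item edge of $v$ costs $h_v/(J|\mathcal G|)$. The light edge $vo'$ is free if $v\in G$, and the light edge $ov$ is free if $v\notin G$. All other light edges are *forbidden*: they cost $H$ plus the total weight of the graph.

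A set $X$ is the set of item edges of some tree without forbidden edges exactly when $X\cap G\ne\emptyset$. Indeed, the only permitted edges leaving $G\cup\{o'\}$ are the item edges of $G$. Conversely, take the item edges of $X$, the free light edge of each $v\notin X$, and the edge $vo'$ for one $v\in X\cap G$. These form a spanning tree. Light edges move by at most $\omega|U|$ per round, which proves property 2.

For property 1, we may assume that forbidden edges are never used, since replacing a tree that uses one by any permitted tree does not increase the total cost. Let $M'$ be the total distance traveled by the algorithm's item set, in the weights of $U$. The algorithm pays at least its service cost plus $2M'$.

Call a sweep *quiet* if the item set is constant throughout it. That set meets all of $\mathcal G$. Every other sweep contributes at least $\mu/2$ to $M'$.

If a stage has a quiet sweep, the player chooses the set $X$ of least holding cost among its quiet sweeps. Each sweep then accounts for at least $h(X)/J$, either in service cost or in the first copy of $M'$. If the stage has no quiet sweep, the player chooses $U$. The first copy of $M'$ then supplies $J\mu/2\ge H+|U|$, which pays for holding $U$ and for a detour to $U$ and back. The second copy of $M'$ pays for the remaining movement, by the triangle inequality. ∎

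**Enforcing codewords:** We use two published results. They are stated in this form as Theorem 2.2 and Lemma 2.9 of Ben-Eliezer et al. (2019).

* *Good codes* (Spielman (1996)). For an absolute constant $\delta>0$, there are linear codes $\mathcal C\subseteq\{0,1\}^D$ of dimension $m$, length $D=100m$ and minimum distance at least $3\delta D$, whose membership circuits have size $m\,\mathrm{polylog}(m)$.
* *Short proofs of proximity* (Dinur (2007), building on Ben-Sasson and Sudan (2008)). Fix $\delta>0$. If $A\subseteq\{0,1\}^D$ has a circuit of size $s\ge D$, there is a randomized verifier that reads $q=O_\delta(1)$ bits from an input $y$ and a proof of length $s\,\mathrm{polylog}(s)$. Every $y\in A$ has a proof that is always accepted. If $y$ has Hamming distance more than $\delta D$ from $A$, every proof is rejected with probability at least $1/2$.

After increasing $q$, we may assume that the verifier reads $q$ distinct positions nonadaptively. After permuting coordinates, each string in $\{0,1\}^m$ is the prefix of exactly one codeword. For $i\le m$ and $z\in\{0,1\}$, put $\mathcal C_{i,z}=\{y\in\mathcal C:y_i=z\}$.

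Let $V\supseteq[D]$ be a set of Boolean variables, with *literals* $V\times\{0,1\}$. A set $X$ of literals is *full* if it contains a literal of every variable. A variable is *doubled* if both its literals are in $X$. We read an assignment from $X$ by giving $v$ the value $1$ exactly when $(v,1)\in X$. Let $y(X)$ be the restriction of this assignment to $[D]$. Set $\beta=\min\{\delta,1/(2q)\}$.

**Lemma 9** *For every $(i,z)$ there are a probability vector $p$ on $V$ and a list $\mathcal G_{i,z}$ of sets of literals with these properties.*

1. *Every $y\in\mathcal C_{i,z}$ extends to an assignment whose literals meet every set on the list.*
2. *If $X$ is full, meets every set on the list, and its doubled variables have $p$-mass less than $\beta$, then $y(X)$ is within distance $\delta D$ of $\mathcal C_{i,z}$.*

*One can take either (a) $V=[D]$, or (b) $|V|\le m\,\mathrm{polylog}(m)$ and lists of length $m^{O(1)}$.*

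**Proof** For (a), take $p$ uniform and require $X$ to contain the literals of some $y\in\mathcal C_{i,z}$. Then $y(X)$ differs from $y$ only at doubled variables.

For (b), take the verifier for $\mathcal C_{i,z}$ and add one variable for each proof bit, padding so that $V$ does not depend on $(i,z)$. Whenever a possible test reads $v_1,\dots,v_q$ and rejects the answers $z_1,\dots,z_q$, list the set $\{(v_j,1-z_j):j\le q\}$. There are at most $(2|V|)^q$ distinct such sets. Property 1 follows from completeness.

Let $p_v$ be $1/q$ times the probability that $v$ is read. Run the verifier on the assignment read from a set $X$ as in property 2. A rejecting test must read a doubled variable, since otherwise $X$ misses a listed set. Hence the rejection probability is less than $q\beta\le1/2$, and soundness gives property 2. ∎

**The hard input:** We now prove Theorem 3(a) and (b), using the corresponding option of Lemma 9. The item set $U$ consists of the literals and one extra item $\star$. Put
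$$\pi=\frac{\delta D}2,\qquad \Lambda=\frac\pi\beta,\qquad N=\Big\lceil\frac{3200\alpha}\pi\Big\rceil^2,\qquad \epsilon=\frac1{32\sqrt N},\qquad \mu=\frac\epsilon{\alpha|U|}.$$
We take $m$ large enough that $\pi\ge1$. Literals of variables in $[D]$ have weight $1$, and all other items have weight $\mu$.

In a stage of type $(i,z)$, let $p$ be the vector from Lemma 9. Each literal of $v$ has holding cost $\Lambda p_v$, and $\star$ has holding cost $\pi$. The list consists of all pairs $\{(v,0),(v,1)\}$ and all sets $G\cup\{\star\}$ with $G\in\mathcal G_{i,z}$.

The input has $T$ stages, grouped into phases of $mN$ stages. In each phase, every index $i$ occurs $N$ times, in a fixed order. The bits $z$ of all stages are independent and uniform.

**Bounding the online cost:** Every feasible set is full, so it costs at least $\Lambda$ to hold. Call a stage *cheap* if the player's holding cost is less than $\Lambda+\pi$. In a cheap stage the player does not hold $\star$, and the doubled variables have mass less than $\beta$. By Lemma 9, $y(X)$ is within distance $\delta D$ of a unique codeword, and that codeword lies in $\mathcal C_{i,z}$.

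If two cheap stages have different codewords, their strings $y(X)$ differ in at least $\delta D$ positions. The player therefore moves at least $\delta D/2=\pi$ between them.

Before each stage, let $\hat y$ be the codeword of the latest cheap stage, or zero if there is none. With probability $1/2$, the new bit $z$ differs from $\hat y_i$. In that event, either the stage is not cheap, or it is the first cheap stage, or the player has moved at least $\pi$ since the previous cheap stage. These movement charges concern disjoint time intervals. By Lemma 8, every tree algorithm satisfies
$$\mathbb E[S+M]\ge T(\Lambda+\pi/2)-\pi.\tag{3}$$

**Bounding the offline cost:** Throughout a phase, hold the codeword $y$ whose $i$th bit is a majority of the $N$ bits drawn for index $i$, for every $i\le m$. When $y_i=z$, use the extension from Lemma 9 and pay $\Lambda$. Otherwise use any extension together with $\star$, and pay $\Lambda+\pi$.

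A sum of $N$ independent uniform signs has expected absolute value at least $\sqrt N/2$. Each index thus causes at most $N/2-\sqrt N/4$ expected payments for $\star$ per phase. The resulting trees have service cost $S^*$ with
$$\mathbb E S^*\le T\Big(\Lambda+\frac\pi2-\frac\pi{4\sqrt N}\Big).\tag{4}$$

The items of weight $1$ move at most $D$ per phase. The other items move at most $\mu|U|/2$ per stage. By Lemma 8, the movement $M^*$ of the trees always satisfies
$$\alpha M^*\le T\Big(\frac{200\alpha}N+\alpha\mu|U|+\epsilon\Big)\le\frac{T\pi}{8\sqrt N}.\tag{5}$$

Letting $T\to\infty$ in (3)–(5), every attainable ratio is at least
$$1+\frac{\pi/(8\sqrt N)}{\Lambda+\pi/2}\ \ge\ 1+\frac\beta{16\sqrt N}\ =\ 1+\Omega(\min\{1,m/\alpha\}).$$

The graph has $6|V|+3$ edges and at most three distinct weights. Option (a) permits $m=\Omega(n)$. Option (b) permits $m\ge n/\mathrm{polylog}(n)$, and then all parameters in Lemma 8 are polynomial in $n$ and $\alpha$. This proves Theorem 3(a) and (b). ∎

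**Stability of the perturbed leader:** Both upper bounds rely on the following lemma.

**Lemma 10** *Let $W_0,\dots,W_T$ be real functions on a family of subsets of $\mathcal E$, each of size at most $K$. Put $\Phi_t(\xi)=\min_X\{W_t(X)+\xi(X)\}$, with minimizer $\widehat X_t$. Suppose that*
$$0\le\Phi_0(\xi)\le\dots\le\Phi_T(\xi)\le\Gamma\qquad\text{for all }\xi\in\textstyle\prod_e[0,b_e].$$
*Draw the $\xi_e$ independently, with densities proportional to $\exp(\lambda\xi_e/b_e)$ on $[0,b_e]$, where $\lambda\ge0$. Then*
$$\mathbb E\sum_{t=1}^T a(\widehat X_{t-1}\setminus\widehat X_t)\le\frac\Gamma\alpha\Big(\frac{\lambda n}{\mathrm e^\lambda-1}+\lambda K\Big).$$
*For $\lambda=0$, the expression in parentheses is read as $n$.*

**Proof** Fix $e$ and condition on the other coordinates of $\xi$. As a function of $s=\xi_e$, each $\Phi_t$ is the minimum of a constant and a function of slope $1$, one of which may be absent. Except at one point, its derivative is $\mathbf 1[e\in\widehat X_t]$. In particular, $e\in\widehat X_{t-1}$ holds below some threshold $\theta\in[0,b_e]$ and fails above it.

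Let $\psi_t=\Phi_t-\Phi_{t-1}\ge0$, and let $f$ be the density of $\xi_e$. Almost everywhere on $(0,\theta)$ we have $-\psi_t'=\mathbf 1[e\notin\widehat X_t]$. Since $f'=\lambda f/b_e$, integration by parts gives
$$\Pr[e\in\widehat X_{t-1}\setminus\widehat X_t]=-\int_0^\theta\psi_t'f\le f(0)\psi_t(0)+\frac\lambda{b_e}\mathbb E\big[\psi_t\mathbf 1[e\in\widehat X_{t-1}]\big].$$

Multiply by $a_e=b_e/\alpha$, remove the conditioning, and sum over $t$ and $e$. For the first term, $b_ef(0)=\lambda/(\mathrm e^\lambda-1)$ and $\sum_t\psi_t(0)\le\Gamma$. For the second, $\sum_t\psi_t|\widehat X_{t-1}|\le K\Gamma$. ∎

**Proof of Theorem 4** Let $B'$ attain the minimum defining $W_t(B_t)$. Since $\xi(B')-\xi(B_t)\le b(B'\setminus B_t)$,
$$\Phi_t\ge W_{t-1}(B')+\xi(B')+c_t(B_t)\ge\Phi_{t-1}+c_t(B_t).$$
Thus $\Phi_t$ is nondecreasing in $t$, and $S\le\Phi_T$.

For an optimal sequence $B_1^*,\dots,B_T^*$, the weight of leaving elements equals its movement plus $\frac12(a(B_1^*)-a(B_T^*))$. Hence
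$$\Phi_T\le\mathrm{OPT}(\alpha)+\tfrac12b(B_1^*)+\tfrac12b(B_T^*)\le\mathrm{OPT}(\alpha)+b(\mathcal E).$$
Lemma 10 with $\lambda=0$ gives the movement bound. ∎

**Proof of Corollary 5** For the upper bound, substitute $\mathrm{OPT}(\alpha)\le\mathrm{OPT}_k+\alpha k$ into Theorem 4.

For the lower bound, use the input for Theorem 3(a) with $\alpha\ge m$, so that $\sqrt N=\Theta(\alpha/m)$. Take $L=T(\Lambda+\pi)$ and $k=T\pi/(8\alpha\sqrt N)$. The offline solution above shows that $\mathrm{OPT}_k\le S^*\le L$ on every input. For large $T$, (3) and (4) give expected regret at least
$$\frac{T\pi}{4\sqrt N}-\pi=\Omega(\sqrt{mkL}).$$
Here $m=\Omega(n)$ and $L/k=\Theta(\alpha^2/m)$. Finally, $k\to\infty$ as $T\to\infty$, while the graph stays fixed. ∎

## Appendix A. Proofs and Constructions: the Square-Root Regime

We first show that restricting plans to $K$ elements loses only a constant factor, whatever the value of $K$.

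**Lemma 11** *There is a plan of length $T$ with $\sigma_T\le10\,\mathrm{OPT}(\alpha)+5b(\mathcal E)$.*

**Proof** Fix an optimal sequence $B_t^*$. For a block $I$ of $e$, call the pair $(e,I)$ *used* if $e\in B_t^*$ for some $t\in I$. Let $Z$ be the sum of $b_e$ over used pairs.

In a used block that has closed, the optimum either holds $e$ throughout and pays at least $b_e$, or changes the membership of $e$ inside the block and pays at least $b_e/2$. Each element has at most one block that has not closed. Therefore
$$Z\le2\,\mathrm{OPT}(\alpha)+b(\mathcal E).$$

Start with $X_0=\emptyset$ and $\sigma_0=0$. In round $t$, define
$$A_t(y)=\{e:\ e\in B_j^*\text{ for some }s(e,t)<j\le t,\ \text{ and }\ y<\sigma_{s(e,t)}+Kb_e\}.$$
Let $y_t$ be the least $y\ge\sigma_{t-1}$ with $|A_t(y)|\le K$, and set
$$X_t=A_t(y_t),\qquad \sigma_t=y_t+c_t(X_t)+2b(X_{t-1}\setminus X_t).$$
Condition (1) holds by construction. Every $e\in B_t^*\setminus X_t$ has $\sigma_t\ge y_t\ge\sigma_{s(e,t)}+Kb_e$, which gives (2).

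Since $y_t$ is nondecreasing, the rounds of a block in which $e\in X_t$ form an interval, which is empty unless the pair is used. Each used pair thus contributes at most $2b_e$ to $\sum_tc_t(X_t)$ and at most $2b_e$ to $\sum_t2b(X_{t-1}\setminus X_t)$.

It remains to bound $\sum_t(y_t-\sigma_{t-1})$. To each used pair whose block starts after round $s$, assign the real interval $[\sigma_s,\sigma_s+Kb_e)$. These intervals have total length $KZ$. The intervals $[\sigma_{t-1},y_t)$ are pairwise disjoint, and by the choice of $y_t$ each of their points lies in more than $K$ assigned intervals. Their total length is therefore at most $Z$. Altogether $\sigma_T\le5Z$. ∎

We now prove Theorem 6. For $|X|\le K$, let $W_t(X)$ be the least $\sigma_t$ among plans of length $t$ ending in $X$. Such plans exist, since sufficiently large increments satisfy (1) and (2). The minimum is attained because the constraints are closed and $0\le\sigma_j\le\sigma_t$. The functions $W_t$ do not depend on $\xi$, and $\Phi_t=\min_X\{W_t(X)+\xi(X)\}$. By Lemma 11, for every $\xi\in\prod_e[0,b_e]$,
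$$\Phi_T\le\Gamma:=10\,\mathrm{OPT}(\alpha)+6b(\mathcal E).$$

**The algorithm is feasible:** For any plan, put $v_j=\sigma_j+\xi(X_j)$. By (1),
$$v_j-v_{j-1}\ge\sigma_j-\sigma_{j-1}-b(X_{j-1}\setminus X_j)\ge\max\{c_j(X_j),\tfrac12(\sigma_j-\sigma_{j-1})\}.$$
The plan selected in round $t$ has $v_t=\Phi_t$. Its prefixes are plans, so $v_s\ge\Phi_s$ for $s<t$. Consequently,
$$\Phi_t-\Phi_{t-1}\ge c_t(\widehat X_t),\qquad \Phi_t-\Phi_s\ge\tfrac12(\sigma_t-\sigma_s).\tag{6}$$
By the second inequality, every element that this plan gets for free in round $t$ lies in $P_t$. By (2), the set $\widehat X_t\cup P_t$ is spanning.

**Bounding the cost of $\widehat X_t$:** By (6), $\Phi_t$ is nondecreasing and $\sum_tc_t(\widehat X_t)\le\Gamma$. Since $\mathrm e^\lambda-1=n/K$, Lemma 10 bounds the expected weight of leaving elements by $2\lambda K\Gamma/\alpha$.

**Bounding the cost of $P_t$:** Once $e$ enters $P_t$, it stays until the end of its block. The value $\Phi$ grows by at least $Kb_e/2$ during each block in which $e$ appears in $P_t$, so there are at most $2\Gamma/(Kb_e)$ such blocks. Each costs at most $2b_e$ in service and $a_e\le b_e$ for leaving. The total over all elements is at most $6n\Gamma/K$.

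Adding these bounds and applying Observation 2 gives
$$\mathbb E[S+M]\le\Big(1+\frac{6n}K+\frac{2\lambda K}\alpha\Big)\Gamma+\mathrm{const}.$$
For the stated choice of $K$, we have $n/K\le\sqrt{\nu\ln\nu}$ and $K/\alpha\le2\sqrt{\nu/\ln\nu}$. Theorem 6 follows. ∎

**Proof of Theorem 3(c)** By part (a), we may assume that $\nu$ exceeds a large constant. Put
$$Q=\big\lceil\sqrt{\nu/\ln\nu}\,\big\rceil,\qquad \ell=\Big\lfloor\frac n{3Q}\Big\rfloor,\qquad m=\Big\lfloor\frac\ell{\log_2(2Q)}\Big\rfloor.$$
Then $\ell\ge Q$ and $m=\Omega(\alpha Q)$. The items are $U=[\ell]\times[Q]$, each with weight $1$ and holding cost $1/Q$.

For each *message* $u\in[2Q]^m$, independently choose a set $F_u$ with one uniformly random item from each of the $\ell$ rows. There are at most $2^\ell$ messages. Call $X\subseteq U$ *small* if $|X|\le\ell Q/64$, and say that $X$ *anticipates* $u$ if $|X\cap F_u|\ge\ell/2$.

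If a small set $X$ occupies a fraction $p_j$ of row $j$, the AM–GM inequality gives
$$\mathbb E\,64^{|X\cap F_u|}=\prod_j(1+63p_j)\le2^\ell.$$
So $X$ anticipates $u$ with probability at most $4^{-\ell}$. The probability that some small set anticipates $Q+1$ messages is at most
$$2^{\ell Q}\cdot2^{\ell(Q+1)}\cdot4^{-\ell(Q+1)}=2^{-\ell}<1.$$
Fix sets $F_u$ for which every small set anticipates at most $Q$ messages.

The input consists of phases of $m$ stages. In stage $i$ of a phase, draw a fresh uniform symbol $z\in[2Q]$, and require the player's set to contain some $F_u$ with $u_i=z$.

Consider the set held in the preceding stage. If it is not small, the player paid at least $\ell/64$ to hold it. If it is small, then with probability at least $1/2$ no anticipated message has $u_i=z$. In that event the player must add more than $\ell/2$ items, at a cost of at least $\ell/4$. The expected cost of $T$ stages is therefore at least $(T-1)\ell/64$.

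Offline, hold $F_u$ throughout a phase, where $u$ is the sequence of symbols drawn in that phase. This costs $\ell/Q$ per stage and moves at most $\ell$ per phase. Lemma 8 with $\epsilon=1$ gives a graph with $3\ell Q\le n$ edges and two weights, on which every ratio is at least
$$\frac{\ell/64}{\ell/Q+2\alpha\ell/m+1}=\Omega(Q).$$
∎

## Appendix B. Proofs and Constructions: the Fractional Case

We prove Proposition 7. Let $\mathcal P$ be the set of vectors dominating a fractional base. Put $\eta=\ln(n+1)/\alpha$ and $u_e(y)=\frac{a_e}\eta\ln(1+ny)$. Starting from $x_0=\mathbf 1$, let $x_t$ minimize
$$\langle c_t,x\rangle+\sum_e\int_{x_{t-1,e}}^{x_e}\big(u_e(y)-u_e(x_{t-1,e})\big)\,dy$$
over $\mathcal P$. Truncating coordinates at $1$ preserves membership in $\mathcal P$ and lowers this objective, so $x_t\in[0,1]^{\mathcal E}$ by induction. Hence $u_{t,e}:=u_e(x_{t,e})$ lies in $[0,b_e]$.

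By first-order optimality, $x_t$ minimizes $\langle g_t,\cdot\rangle$ over $\mathcal P$, where $g_t=c_t+u_t-u_{t-1}$. Thus $g_t\ge0$, and $\gamma_t:=\langle g_t,x_t\rangle$ is the least $g_t$-cost of a base. For an optimal sequence $B_t^*$, summation by parts gives
$$\sum_t\gamma_t\le\sum_tg_t(B_t^*)\le\mathrm{OPT}(\alpha)+\mathrm{const}.$$

**Bounding the service cost:** Since $u_e$ is increasing,
$$x_{t,e}(u_{t,e}-u_{t-1,e})\ge\int_{x_{t-1,e}}^{x_{t,e}}y\,du_e(y).$$
The right side telescopes over $t$, so $\sum_t\langle c_t,x_t\rangle\le\sum_t\gamma_t+\mathrm{const}$.

**Bounding the movement cost:** If $x_{t,e}>0$, then either $g_{t,e}=0$ or $e$ lies in a base of least $g_t$-cost. In both cases $g_{t,e}\le\gamma_t$. For a coordinate that increases, concavity of $u_e$ gives
$$a_e(x_{t,e}-x_{t-1,e})\le\eta\,(x_{t,e}+1/n)\,g_{t,e}.$$
The total weighted increase in round $t$ is therefore at most $2\eta\gamma_t$.

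Finally, extend the coordinatewise minimum of $w_{t-1}$ and $x_t$ to a fractional base $w_t\le x_t$. This is possible because all maximal vectors of the matroid polytope below $x_t$ have the same coordinate sum. No coordinate of $w$ decreases by more than the same coordinate of $x$, and the service cost does not increase. The total cost is at most $(1+2\eta)\,\mathrm{OPT}(\alpha)+\mathrm{const}$. ∎
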